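# A Short Correctness Proof for an Amended BAMB Algorithm

Claude

*Autonomous unpublished manuscript*

The main theorem of Ling et al. states that, under faithfulness, their BAMB algorithm returns exactly the Markov blanket (MB) of a target. We show that this is false for the printed pseudocode, even with exact independence tests on five binary variables. We then prove it after three amendments, which add no phase to the algorithm. One initializes a variable, one follows the authors' verbal description where it conflicts with their pseudocode, and one extends the pruning of spouses. The result holds with exact tests for every faithful Bayesian network and every order of the features, and it also identifies the parents and children exactly. The proof follows a single set, the MB of the target among the ancestors of the target and the newest candidate, and needs no classification of false positives. Counterexamples show that none of the three amendments can be dropped.

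CCS Concepts: • **Computing methodologies** → Feature selection.

Additional Key Words and Phrases: Markov blanket, Bayesian network, Faithfulness, Ancestral set

## 1 INTRODUCTION

Feature selection looks for a small set of variables that carries all the available information about a target $T$. In a faithful Bayesian network, the smallest such set is the Markov blanket (MB) of $T$. It is formed by the parents and children (PC) of $T$ and by its spouses, the other parents of its children [8].

BAMB, due to Ling et al. [4], learns the MB in one pass over the features. Whenever it admits a PC candidate, it lists possible spouses for that candidate and prunes both kinds of candidates. Theorem 3 of [4] asserts that the output is exactly the MB under faithfulness.

The argument in [4] has two parts. The first says that an exhaustive search collects every spouse. That search, however, skips the current PC candidates, and a spouse can be among them. The second sorts false positives into two types suggested by an example, and these types do not cover all cases. In fact the printed algorithm can return a wrong answer, so **we do not prove the theorem for the printed pseudocode**. Our contributions are the following.

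1. We prove the full conclusion of the theorem, under its original assumptions of faithfulness and exact tests, for an amended algorithm BAMB\*. The proof uses faithfulness only for paths with one or two edges. It needs no classification of false positives and no property of the stored separating sets or of the feature order.
2. We refute the theorem as printed, and show that it fails whenever one of our three amendments is left out.

The idea is that *conditioning on a false PC candidate exposes a set that separates it from the target*. The spouse search started by such a candidate therefore supplies what is needed to delete it in the same round. For a true child, the same construction supplies its other parents.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the algorithm and the proof, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 RELATED WORK

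The Grow-Shrink algorithm of Margaritis and Thrun [5] builds a superset of the MB and then deletes the surplus by conditioning on the other candidates. Borboudakis and Tsamardinos [1] showed that two forward runs with early dropping, followed by a backward phase, suffice in a faithful network. The last paragraph of our main proof is the shrinking argument of [5]. These methods, however, do not distinguish PC from spouses.

Other methods learn PC first, by searching over subsets of the PC candidates. Peña et al. [7] showed that such a search can retain a descendant that is not a child, and used a symmetry check to remove it. Two of our counterexamples extend this known obstruction. Schubert et al. [9] note a related failure when adjacencies are learned inside a given MB. STMB, by Gao and Ji [2], uses candidate spouses in place of the symmetry check. BAMB [4] interleaves the PC and spouse searches, and its successor EEMB separates learning from pruning (see the survey [11]). We know of no correctness argument for BAMB other than the original one.

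Our graphical tool is classical. The reduction of separation to ancestral sets is due to Lauritzen et al. [3], and our separator is essentially the D-SEP set of Spirtes et al. [10], specialized to directed acyclic graphs. What we add is the observation that BAMB's spouse search brings this separator into the candidate set at once. This reduces correctness to one induction.

## 3 NOTATIONS AND DEFINITIONS

Table 1 lists our notation. The target $T$ is fixed and is omitted from subscripts. A conditioning set never includes either of the two variables being tested.

Table 1. Notation

| Symbol | Meaning |
|---|---|
| $\mathbf U$ | the finite set of discrete variables, including $T$ |
| $T\perp X\mid\mathbf Z$ | $T$ and $X$ are independent given $\mathbf Z$ |
| $\mathbf{PC}$, $\mathbf{MB}$ | the true PC set and the true MB of $T$ |
| $\mathbf{CPC}$ | the current PC candidates |
| $\mathbf{CSP}\{Y\}$ | the current list of candidate spouses attached to $Y$ |
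| $\mathbf{CMB}$ | the current value of $\mathbf{CPC}\cup\bigcup_{Y\in\mathbf{CPC}}\mathbf{CSP}\{Y\}$ |
| $\mathbf{Sep}\{X\}$ | the conditioning set stored for $X$ |
| $dep$ | the measure of association that orders the features |

**Definition 1 (Bayesian Network)** [8]. A directed acyclic graph $G$ and a distribution $P$ on $\mathbf U$ form a Bayesian network if they satisfy the Markov condition: given its parents, each variable is independent of its other non-descendants.

**Definition 2 (Open Path)** [8]. An interior node $Y$ of a path is a collider if both of its edges on the path point into $Y$. The path is open given $\mathbf Z$ if each collider is in $\mathbf Z$ or has a descendant there, and no other interior node is in $\mathbf Z$.

**Definition 3 (Faithfulness)** [10]. The network is faithful if two sets of variables are independent given $\mathbf Z$ exactly when no path between them is open given $\mathbf Z$.

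**Definition 4 (Blanket in an Ancestral Set).** A set $\mathbf D\subseteq\mathbf U$ is ancestral if it contains the parents of all its members. If also $T\in\mathbf D$, then $\mathbf{MB}(\mathbf D)$ consists of the parents of $T$, the children of $T$ in $\mathbf D$, and the other parents of those children. In particular, $\mathbf{MB}=\mathbf{MB}(\mathbf U)$.

We include the proof of the following standard fact so that the main argument is self-contained.

**Theorem 1** [3, 8]. In a Bayesian network, let $\mathbf D$ be an ancestral set containing $T$. Then $T\perp X\mid\mathbf{MB}(\mathbf D)$ for every $X\in\mathbf D$ outside $\mathbf{MB}(\mathbf D)\cup\{T\}$.

*Proof:* The chain rule in topological order gives $P(\mathbf D)=\prod_{V\in\mathbf D}P(V\mid\text{parents of }V)$. The factors that involve $T$ involve only $T$ and $\mathbf{MB}(\mathbf D)$. Once $\mathbf{MB}(\mathbf D)$ is fixed, the product is therefore a function of $T$ times a function of the remaining variables. ∎

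The next result is used only for the counterexamples.

**Theorem 2** (Meek [6, Theorem 7]). For a fixed directed acyclic graph with binary variables, the conditional probability tables that give an unfaithful distribution form a set of Lebesgue measure zero.

## 4 THE AMENDED BAMB ALGORITHM

We describe BAMB\* in Section 4.1, trace it in Section 4.2, prove it correct in Section 4.3, and count its tests in Section 4.4. A "printed line" is a line of Algorithm 1 in [4].

### 4.1 Algorithm Description

BAMB\* keeps the three interleaved steps of BAMB, with one amendment to each.

**(A1) Step 1: finding candidates.** Printed line 20 can read $\mathbf{Sep}\{C\}$ before it has a value. We initialize every such set to $\emptyset$.

**(A2) Step 2: pruning spouses.** Printed lines 24–34 prune only the newest list, conditioning on subsets of that list and $\mathbf{CPC}$. We prune every list and allow subsets of $\mathbf{CMB}$. This fits the abstract of [4] and the overview in its Section 4, but it is a real change to the detailed description.

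**(A3) Step 3: pruning PC.** Printed line 41 conditions on other PC candidates together with their entire lists. We allow any subset of $\mathbf{CMB}$, which is the rule given in words in Section 4.1 of [4].

**ALGORITHM 1: BAMB\***

```
Input: target T; an independence test on U.
Output: the PC of T, and the remaining members of its MB.

 1  CPC ← ∅;  Sep{X} ← ∅ for every X ∈ U \ {T}
 2  for each A ∈ U \ {T}, in decreasing order of dep(T, A | ∅):
        /* Step 1 */
 3      if T ⊥ A | Z for some Z ⊆ CPC:  Sep{A} ← Z; go to the next A
 4      add A to CPC
 5      for each B ∈ CPC \ {A}:
 6          if T ⊥ B | Z for some Z ⊆ CPC \ {B}:  delete B from CPC; Sep{B} ← Z
 7      CSP{A} ← { C ∉ CPC ∪ {T} : not (T ⊥ C | Sep{C} ∪ {A}) }
        /* Step 2 */
 8      for each Y ∈ CPC and each X ∈ CSP{Y}:
 9          if T ⊥ X | Z ∪ {Y} for some Z ⊆ CMB \ {X}:  delete X from CSP{Y}
        /* Step 3 */
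10      for each X ∈ CPC:
11          if T ⊥ X | Z for some Z ⊆ CMB \ {X}:  delete X from CPC
12  return [CPC, CMB \ CPC]
```

An iteration of line 2 is the *round* of $A$, and $A$ is *admitted* if line 4 is reached. When a feature leaves $\mathbf{CPC}$, its list is discarded.

In [4], Steps 2 and 3 transfer candidates to a working set one at a time and sweep that set after each transfer. We display a single sweep. The proof covers both schedules, since it needs only that each deletion is justified by the displayed test and that each survivor faces the full test at least once in the step.

### 4.2 Tracing BAMB\*

Let $G_1$ be the graph with edges

$$T\to M\leftarrow N,\qquad M\to S\leftarrow N,\qquad T\to K\leftarrow S .$$

Here $\mathbf{PC}=\{K,M\}$ and the spouses are $N$ and $S$. Suppose the order is $S,K,M,N$.

1. The false candidate $S$ is admitted. Conditioning on $S$ opens $T\to M\leftarrow N$, and $\mathbf{CSP}\{S\}=\{K,M,N\}$. Step 3 finds the separator $\{M,N\}$ in this list and deletes $S$.
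2. The child $K$ is admitted with the list $\{M,N,S\}$, and nothing is deleted.
3. The child $M$ is admitted with the list $\{N,S\}$. Step 2 deletes $S$ from this list, but not from that of $K$.
4. The feature $N$ is rejected, and the output is $[\{K,M\},\{N,S\}]$.

### 4.3 Correctness of BAMB\*

For $A\ne T$, let $\mathbf D_A$ consist of $T$, $A$ and their ancestors, and put $\mathbf W_A=\mathbf{MB}(\mathbf D_A)$.

**Lemma 1.** In a faithful Bayesian network:

(a) every $X\in\mathbf W_A\setminus\{A\}$ is dependent on $T$ given any set that contains $A$;

(b) if $A\notin\mathbf{PC}$, then $A\notin\mathbf W_A$ and $T\perp A\mid\mathbf W_A$.

*Proof:* By acyclicity, a child $Y$ of $T$ in $\mathbf D_A$ is $A$ or an ancestor of $A$. In (a), $X$ is joined to $T$ by an edge or by a path $T\to Y\leftarrow X$ through such a child, and either is open. In (b), $A$ is not adjacent to $T$, and by acyclicity it is not a parent of such a child. So $A\notin\mathbf W_A$, and Theorem 1 applies. ∎

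**Theorem 3 (Correctness of BAMB\*).** In a faithful Bayesian network, with exact independence tests and any order of the features, BAMB\* ends with $\mathbf{CPC}=\mathbf{PC}$ and $\mathbf{CMB}=\mathbf{MB}$.

*Proof:* An edge is always open, so each member of $\mathbf{PC}$ is admitted in its round and never leaves $\mathbf{CPC}$.

*1) The PC set is exact and no spouse is missed.* We show by induction that $\mathbf{CPC}\subseteq\mathbf{PC}$ between rounds. This holds initially, and a rejection does not affect it. Suppose it holds before the round of $A$, and $A$ is admitted. Then

$$\mathbf W_A\subseteq\mathbf{CMB}\quad\text{from the end of Step 1, for as long as }A\in\mathbf{CPC}.\tag{1}$$

Indeed, let $X\in\mathbf W_A\setminus\{A\}$. If $X\in\mathbf{CPC}$ at line 7, then $X\in\mathbf{PC}$, so it stays in $\mathbf{CPC}$. Otherwise, by Lemma 1(a), line 7 puts $X$ in $\mathbf{CSP}\{A\}$ and line 9 never deletes it from that list. This proves (1).

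If $A\notin\mathbf{PC}$, then by (1) and Lemma 1(b), line 11 can take $\mathbf Z=\mathbf W_A$ and so deletes $A$. This completes the induction, and $\mathbf{CPC}=\mathbf{PC}$ at the end. Each spouse lies in $\mathbf W_A$ for some child $A$, so (1) also gives $\mathbf{MB}\subseteq\mathbf{CMB}$ at the end.

*2) Nothing else remains.* Suppose some $X\notin\mathbf{MB}$ is in the final $\mathbf{CMB}$. Then it is in the final list of some $Y\in\mathbf{PC}$. Consider the last round that admits a feature. No candidate is added after its Step 1, so its Step 2 examines the pair $(Y,X)$ while $\mathbf{MB}\subseteq\mathbf{CMB}\setminus\{X\}$. Now $Y\in\mathbf{MB}$, and $T\perp X\mid\mathbf{MB}$ by Theorem 1. Hence line 9 deletes $X$ from that list, a contradiction. ∎

### 4.4 Computational Complexity

Let $n=|\mathbf U|$, and let $m$ be the largest size of $\mathbf{CMB}$ during the run. A round makes at most $n$ tests in line 7 and $O(1+m^2)$ subset searches of at most $2^m$ tests each. The total is $O(n^2+nm^22^m)$ tests. The value of $m$ can exceed $|\mathbf{MB}|$. We do not claim the estimate $O(n2^{|\mathbf{PC}|})$ that [4] gives separately from its theorem.

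## 5 COUNTEREXAMPLES

Leaving out (A2) or (A3) means using the printed step. Leaving out (A1) means that the spouse search skips any feature whose $\mathbf{Sep}$ set has no value. Printed line 3 assigns an initial value, $\emptyset$, only to features marginally independent of $T$.

**Theorem 4.** If one or more of (A1)–(A3) is left out, the algorithm returns a wrong MB on some faithful network with at most five binary variables, with exact tests and with mutual information $I$ as $dep$. In particular, the printed BAMB is incorrect, whether unassigned $\mathbf{Sep}$ sets are skipped or given default values.

*Proof:* Faithful tables are dense by Theorem 2, and $I$ is continuous in the tables. To obtain strict inequalities between associations in a faithful network, it therefore suffices to obtain them from arbitrary tables and perturb. We consider three cases.

*1) Without (A3), a spouse is lost.* Use $G_1$ from Section 4.2. Let $T,N$ be independent fair bits, $M=T\oplus N$ and $S=M\oplus N$, and let $K$ be $T$ flipped with probability $1/4$. Then $I(T;S)>I(T;K)>I(T;M)$. A nearby faithful distribution also has $I(T;M)>0=I(T;N)$, so its order is $S,K,M,N$.

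A set separating $S$ from $T$ must exclude $K$, because of $T\to K\leftarrow S$. It must contain $M$, because of $T\to M\to S$, and hence also $N$, because of $T\to M\leftarrow N\to S$. The set $\{M,N\}$ does separate them, by the Markov condition.

Thus $S$ is admitted first, and Step 1 cannot delete it because $N$ is never admitted. Before the round of $M$, printed line 41 tests $S$ only against sets that are empty or contain $K$. So $S$ belongs to $\mathbf{CPC}$ each time a list is built, and it enters no list. In the round of $M$, printed line 3 has already set $\mathbf{Sep}\{N\}=\emptyset$, so the list of $M$ is $\{N\}$, and Step 2 preserves it. Printed line 41 now deletes $S$ using $\{M,N\}$. Finally $N$ is rejected, and the output lacks the spouse $S$. This argument depends neither on (A2) nor on the treatment of unassigned sets.

*2) With (A1) but without (A2), a false positive survives.* Remove $S\to K$ from $G_1$, so that $\mathbf{MB}=\{K,M,N\}$. Perturb the distribution in which $T,M,N,S$ are independent fair bits and $K=T$. Then $K$ comes first. Its list contains $S$, because $T\to M\to S$ is open given $K$. It does not contain $N$, because $T\perp N\mid K$.

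As in case 1, every set separating $S$ from $T$ contains $N$. The printed Step 2 draws only on this list and on $\mathbf{CPC}$, and neither ever contains $N$. So $S$ stays in the list of the true child $K$ and is returned.

*3) Without (A1), a spouse is lost.* Use the graph with edges $T\leftarrow N\to S$ and $T\to K\leftarrow S$. Perturb the distribution in which $N,S$ are independent fair bits, $T$ is $N$ flipped with probability $1/4$, and $K=T$. The order is $K,N,S$. After perturbation $S$ is marginally dependent on $T$, so $\mathbf{Sep}\{S\}$ is unassigned and both spouse searches skip $S$. In its own round $S$ is rejected, since $T\perp S\mid N$. The output lacks the spouse $S$. ∎

## 6 CONCLUSIONS

The correctness theorem for BAMB fails for its printed pseudocode. After three amendments, none of which can be dropped, it holds for every faithful network with exact tests. The proof rests on the set $\mathbf W_A$, which is among the candidates as soon as the spouse search for $A$ ends. This set removes $A$ if $A$ is not adjacent to the target, and contains the other parents of $A$ if $A$ is a child. We have not studied how the amendments affect accuracy or running time on finite samples.
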